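# ON THE MAXIMUM OF THE CHI-SQUARE STATISTIC OVER THE NUMBER OF CELLS

Claude

*Autonomous unpublished manuscript*

Pearson's statistic for a uniform sample of size $n$ in the $d$-dimensional unit cube is computed from $K^d$ congruent cubical cells, standardized, and maximized over $K$. We find the limiting distribution of the maximum, with no upper bound on $K$. For $d=1$ the maximum is $(\frac43\log n)^{1/2}+(\frac23\log\log n)^{1/2}+o_p(1)$, and its fluctuations follow the double exponential law. The first term comes from the part of the statistic which the moving window of Bickel and Rosenblatt averages out. The second term and the limit law come from the part which the window retains. For $d\ge2$ the unrestricted maximum is instead asymptotically normal. The double exponential law holds in every dimension if $K\le M$, where $M\to\infty$ and $M^d\le n^2/(\log n)^2$.

*Key words and phrases.* Chi-square test, number of cells, maximally selected statistic, moving window, Gaussian process, Poisson approximation.

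## 1. Introduction

Let $X_1,\dots,X_n$ be independent and uniformly distributed on $[0,1)^d$, with $d$ fixed. For an integer $K\ge2$ divide the cube into $K^d$ congruent cubical cells, with counts $N_j$, and put

$$\chi^2_K=\frac{K^d}{n}\sum_j\Big(N_j-\frac n{K^d}\Big)^2,\qquad Z_K=\frac{\chi_K^2-(K^d-1)}{(2(K^d-1))^{1/2}}.\tag{1.1}$$

When $d=1$ this covers the test of any continuous simple hypothesis with equiprobable cells.

Bickel and Rosenblatt ([2], Section 4) compared $\chi^2_K$, for $d=1$ and a prescribed large $K$, with the quadratic deviation of a moving window density estimate. In the scale of (1.1), letting the cell slide lowers the variance from $1$ to $\frac23$. For a single $K$ the remaining third is only a loss of efficiency. We ask what it does when $K$ is not prescribed. How large can the statistic be made by choosing the number of cells after seeing the data? Our object is thus

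$$S_n=\sup\{Z_K:2\le K\le M\},\tag{1.2}$$

where $M=M(n)\to\infty$ and $M=\infty$ is allowed. Since $Z_K<0$ for all large $K$, the supremum is finite, and it is attained whenever it is positive. We write $\hat K$ for the smallest maximizer and set

$$L=\log\min(M,n^{2/d}).\tag{1.3}$$

The choice of $K$ has been studied since Mann and Wald [16]. Bogdan [3] selects it by a penalized criterion, and Ingster [12] combines the tests belonging to a geometric sequence of values. Fan [7] maximizes Neyman's statistic over the number of components, using the theorem of Darling and Erdős [5]. In these last two problems selection costs an amount of order $(\log\log n)^{1/2}$. Miller and Siegmund [17] maximize over a cut point, with the number of cells fixed. We know of no limit theorem for (1.2), where the partitions are not nested and the answer has a different form.

On the line our result reads as follows.

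**COROLLARY.** *Let $d=1$ and let $M\to\infty$ in any manner, $M=\infty$ included, so that $L=\log\min(M,n^2)$. Then*

$$P\Big[(\tfrac32)^{1/2}S_n\le L^{1/2}+(\log L)^{1/2}+\frac{x-\frac12\log\log L+\log(3^{1/2}/2\pi)}{(\log L)^{1/2}}\Big]\to e^{-e^{-x}}.\tag{1.4}$$

It is special to the line that no bound on $K$ is needed for such a law.

**THEOREM.** *Let $d\ge2$ and $M=\infty$. There are positive constants $c_d$ and $\sigma_d$, given in Section 4, such that $S_n-c_d(\log n)^{1/2}$ is asymptotically normal with mean $0$ and variance $\sigma_d^2$.*

The method is to split $Z_K$ into two parts. The moving window statistic is one of them, and behaves like a smooth stationary Gaussian process in $\log K$. The other depends on the arithmetic of $K$ and is almost independent from one $K$ to the next. Section 2 gives a Gaussian approximation which holds until the number of cells is within a power of $\log n$ of $n^2$, and a Poisson approximation which holds from there on. The double exponential and normal laws are proved in Sections 3 and 4. The extrema of the Gaussian model and two auxiliary facts are treated in appendices. All results concern the null hypothesis.

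## 2. Approximations

The letters $C,c$ denote positive constants not depending on $n$. Note that $L\to\infty$ and $L\le2\log n$.

Let $R_K$ be the number of pairs $i<j$ for which $X_i$ and $X_j$ share a cell, and let $\mu_K=ER_K=n(n-1)/(2K^d)$. Since $\sum N_j^2=n+2R_K$,

$$Z_K=\Big(\frac{1-n^{-1}}{1-K^{-d}}\Big)^{1/2}Y_K,\qquad Y_K=\frac{R_K-\mu_K}{\mu_K^{1/2}}.\tag{2.1}$$

Put $K_0=L^{12}$ and $K_1=n^{2/d}L^{-12}$. We distinguish the initial range $K<K_0$, the middle range

$$\mathcal K=\{K:K_0\le K\le\min(M,K_1)\},$$

and the sparse range $K_1<K\le M$, which may be empty. For $K\ge K_0$ the factor in (2.1) is $1+O(L^{-12})$. All levels considered below are $O(L^{1/2})$, so in the last two ranges we may replace $Z_K$ by $Y_K$.

We use the following consequence of the inequality of Giné, Latała and Zinn ([9], Theorem 3.3) and the decoupling theorem of [6].

**THEOREM.** *Let $g(x,y)$ be bounded and have integral $0$ in either variable when the other is fixed. Suppose the corresponding integrals of $g^2$ are at most $\sigma^2$. Then, with absolute constants,*

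$$P\Big[\Big|\sum_{i\ne j}g(X_i,X_j)\Big|>t(n\sigma+\sup|g|)\Big]\le Ce^{-ct^{1/2}},\qquad t>0.\tag{2.2}$$

Let $A_K(x)$ be the cell containing $x$. Taking $g=K^{d/2}(1[y\in A_K(x)]-K^{-d})$ gives $P[|Y_K|>t]\le C\exp(-ct^{1/2})$ for $K^d\le n^2$. This disposes of the initial range:

$$P\big[\max\nolimits_{K<K_0}|Z_K|>(\log L)^3\big]\to0.\tag{2.3}$$

Describe a pair of observations by its coordinatewise minimum $x$ and its vector $v$ of absolute coordinate differences. Then $(x,v)$ has density $2^d$ on the set where $x_\alpha+v_\alpha<1$ for all $\alpha$. With braces denoting fractional parts, define on $[0,1)^d\times(0,\infty)^d$

$$e_K(x,v)=\prod_{\alpha=1}^d1[\{Kx_\alpha\}+Kv_\alpha<1],\qquad p_K(v)=\int e_K\,dx=\prod_{\alpha=1}^d(1-Kv_\alpha)_+ .\tag{2.4}$$

The pair shares a cell exactly when $e_K=1$, and $e_K$ vanishes off the set just mentioned. Averaging over the position of the grid replaces $e_K$ by $p_K$.

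Let $\mathcal W$ be white noise in $(x,v)$ and put $\rho=(2/3)^d$. The orthogonal decomposition $e_K=p_K+(e_K-p_K)$ gives

$$G_K:=(2K)^{d/2}\int e_K\,d\mathcal W=\rho^{1/2}\zeta(\log K)+(1-\rho)^{1/2}\xi_K,\tag{2.5}$$

where $\zeta$ and $\xi$ are independent centered Gaussian processes with unit variance. The process $\zeta$ is defined for all real arguments. For $K\le K'$ we have $2\int_0^{1/K'}(1-Kv)(1-K'v)\,dv=1/K'-K/(3K'^2)$. Hence $\zeta$ is stationary with covariance

$$r(t)=\big(\tfrac32e^{-|t|/2}-\tfrac12e^{-3|t|/2}\big)^d=1-\tfrac{3d}8t^2+o(t^2).\tag{2.6}$$

For $K<K'$ the product $(e_K-p_K)(e_{K'}-p_{K'})$ vanishes unless $v\in(0,1/K')^d$. Applying Lemma B1 for each such $v$ gives

$$|E\xi_K\xi_{K'}|\le C\frac{(K-K')^2}{KK'},\qquad K\ne K'.\tag{2.7}$$

Thus neighboring values of $\xi$ are almost uncorrelated.

**PROPOSITION 2.1.** *Uniformly in the real numbers $u_K$, with $K$ ranging over $\mathcal K$,*

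$$P[G_K\le u_K-2/L\ \ \forall K]-o(1)\le P[Y_K\le u_K\ \ \forall K]\le P[G_K\le u_K+2/L\ \ \forall K]+o(1).$$

The proof uses the smoothing and interpolation method of Chernozhukov, Chetverikov and Kato [4]. Versions for quadratic forms and $U$-statistics are given in [14] and [11].

PROOF. Let $H_0$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$H(y)=H_0\Big(L^{-1}\log\sum_{K\in\mathcal K}\exp[L^2(y_K-u_K)]\Big).$$

Since $|\mathcal K|\le e^L$, we have $H=1$ if $\max(y_K-u_K)\le0$ and $H=0$ if this maximum is at least $2/L$. The absolute values of all second partial derivatives of $H$ sum to at most $CL^3$, and those of all third partial derivatives to at most $CL^5$. It suffices to show that $EH(Y)-EH(G)\to0$ uniformly; the lower inequality then follows by shifting the $u_K$.

Write $Y=\frac12\sum_iW_i$, where

$$W_{iK}=\mu_K^{-1/2}\sum_{j\ne i}(1[X_j\in A_K(X_i)]-K^{-d}).$$

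If $E_i$ denotes integration over $X_i$, then $E_iW_i=0$, and $Y-W_i$ does not involve $X_i$. Put $\Gamma_{KK'}=\frac12\sum_iE_i(W_{iK}W_{iK'})$.

Take $G$ independent of the sample and differentiate $EH(Y^t)$, where $Y^t=t^{1/2}Y+(1-t)^{1/2}G$. Integrate by parts in the terms containing the factor $G_K$. In the terms containing $W_{iK}$, expand $\partial_KH$ to first order about $Y^t-t^{1/2}W_i$, apply $E_i$, and then move the argument of the second derivatives back to $Y^t$. With $\|\cdot\|$ the maximum norm, the expansion and the last step each cost at most $CL^5E\|W_i\|^3$. Therefore

$$|EH(Y)-EH(G)|\le CL^3E\max_{K,K'}|\Gamma_{KK'}-EG_KG_{K'}|+CL^5nE\|W_1\|^3.\tag{2.8}$$

For the first term, direct calculation gives

$$\Gamma_{KK'}=\frac1n\sum_jq(X_j,X_j)+\frac{n-2}{n(n-1)}\sum_{j\ne l}q(X_j,X_l),$$

$$q(x,y)=(KK')^{d/2}|A_K(x)\cap A_{K'}(y)|-(KK')^{-d/2}.$$

Here $|q|\le1$ and $Eq(X_1,X_1)=EG_KG_{K'}-(KK')^{-d/2}$. In either variable, $q$ has integral $0$ and $|q|$ has integral at most $2(KK')^{-d/2}\le2L^{-12}$. Apply Hoeffding's inequality to the first sum and (2.2) to the second. As there are at most $e^{2L}$ pairs $K,K'$, the expected maximum in (2.8) is at most

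$$C[(L/n)^{1/2}+L^2(L^{-6}+n^{-1})+L^{-12}]=O(L^{-4}).$$

For the second term, note that $\mu_K^{1/2}W_{1K}$ is a centered binomial variable with parameters $n-1$ and $K^{-d}$. If $K^d\le n$, Bernstein's inequality gives $P[|W_{1K}|>tn^{-1/2}]\le Ce^{-ct}$. These $K$ therefore contribute at most $CL^3n^{-1/2}$ to $nE\|W_1\|^3$.

Now let $k\le K<2k$ with $k^d\ge n$. All the binomial variables in this block are bounded by the number of other observations within distance $1/k$ of $X_1$ in each coordinate. That number has third moment at most $Cn/k^d$. The block contributes at most

$$Cn\,(k^{d/2}/n)^3\,n/k^d=Ck^{d/2}/n .$$

Summing over $k=2^jn^{1/d}\le K_1$ gives $O(L^{-6})$. Hence (2.8) is $O(1/L)$. □

**PROPOSITION 2.2.** *Let $\Pi$ be a Poisson process on $[0,1)^d\times(0,\infty)^d$ with constant intensity $\nu^d=2^{d-1}n(n-1)$. The total variation distance between the sequences $(R_K)_{K>K_1}$ and $(\sum_{(x,v)\in\Pi}e_K(x,v))_{K>K_1}$ tends to $0$.*

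Poisson limits for close pairs go back to Silverman and Brown [18].

PROOF. We use Theorem 2 of Arratia, Goldstein and Gordon [1]. Let $I_a$ be countably many indicators, each independent of the family of those outside a neighborhood $\mathcal N_a\ni a$. Put

$$b_1=\sum_a\sum_{b\in\mathcal N_a}EI_aEI_b,\qquad b_2=\sum_a\sum_{b\in\mathcal N_a,\,b\ne a}EI_aI_b .$$

Then the $I_a$ are jointly within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means.

Call the set of $K>K_1$ for which a pair shares a cell the type of that pair. It is almost surely finite. Take one indicator for each pair and each nonempty finite type, and let indicators be neighbors if their pairs have an index in common. Given one member of a pair, the type is nonempty with probability at most $(2/K_1)^d$. Hence

$$b_1+b_2\le Cn^3K_1^{-2d}=CL^{24d}/n\to0 .$$

Summing the Poisson variables over pairs gives independent Poisson counts of the types, with the same means as under $\Pi$. These counts determine the sequence. □

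## 3. The double exponential law

Put

$$T=\Big(\frac{2\rho L}{(1-\rho)\log L}\Big)^{1/2},\qquad B(T)=(2\log T)^{1/2}+\frac{\log((3d)^{1/2}/4\pi)}{(2\log T)^{1/2}},$$

$$u(x)=(2(1-\rho)L)^{1/2}+\rho^{1/2}\Big[B(T)+\frac{x}{(2\log T)^{1/2}}\Big].\tag{3.1}$$

**THEOREM 3.1.** *Let $M\to\infty$. Suppose either that $d=1$, in which case $M=\infty$ is allowed, or that $M^d\le n^2/(\log n)^2$. Then for real $x$ and $y>0$,*

$$P[S_n\le u(x)]\to e^{-e^{-x}},\qquad P[L-\log\hat K>yT]\to e^{-y}.\tag{3.2}$$

REMARK 1. For $d=1$ we have $2\log T=\log L-\log\log L+\log4$. Expanding $B(T)$ gives (1.4).

REMARK 2. The leading term of (3.1) is the maximum of the second component of (2.5). That maximum is so concentrated that it acts on $\zeta$ as a deterministic trend. We are left with a stationary Gaussian process with a small trend, which is the kind of problem treated in Appendix A of [2].

Before giving the proof we examine the sparse range. By Proposition 2.2 we may compute $R_K$ there from the points $(x_i,v_i)$ of $\Pi$. The points $s_i=\nu v_i$ form a unit Poisson process on $(0,\infty)^d$, and the $x_i$ are independent uniform marks. Put

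$$\lambda_K=(\nu/K)^d=2^d\mu_K,\qquad p(\lambda,s)=\prod_\alpha(1-s_\alpha\lambda^{-1/d})_+ .$$

For $K>K_1$ we have $\lambda_K\le2^dL^{12d}$. The number $N(\lambda)$ of points with $p(\lambda,s_i)>0$ is a unit Poisson process in $\lambda$.

Given the $s_i$, the count $R_K$ is a sum of independent Bernoulli variables with parameters $p(\lambda_K,s_i)$. Its conditional cumulant generating function is $\Psi_{\lambda_K}$, where

$$\Psi_\lambda(\theta)=\sum_i\phi(\theta,p(\lambda,s_i)),\qquad\phi(\theta,p)=\log(1-p+pe^\theta).$$

Let $U$ be a product of $d$ independent uniform variables on $(0,1)$. Then

$$E\Psi_\lambda(\theta)=\lambda(\psi(\theta)+2^{-d}\theta),\qquad\psi(\theta):=E\phi(\theta,U)-2^{-d}\theta.\tag{3.3}$$

We have $\psi(0)=\psi'(0)=0$ and

$$m_0:=\tfrac12\psi''(0)=\tfrac12EU(1-U)=2^{-d-1}(1-\rho).\tag{3.4}$$

**LEMMA 3.1.** *Suppose $M>K_1$. Fix $m>0$, on which the constants may depend, and put*

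$$\theta_\lambda=\Big(\frac L{m\lambda}\Big)^{1/2},\qquad F(\lambda)=\frac{\Psi_\lambda(\theta_\lambda)-E\Psi_\lambda(\theta_\lambda)}{\theta_\lambda\lambda^{1/2}}.$$

(a) *With probability tending to one, every $K>K_1$ satisfies the following, with $\lambda=\lambda_K$. If $\lambda<mL$, then $2^{-d/2}Y_K\le\frac32(mL)^{1/2}$. If $\lambda\ge mL$, then*

$$2^{-d/2}Y_K\le(mL)^{1/2}\Big(1+\frac{\psi(\theta_\lambda)}{m\theta_\lambda^2}\Big)+F(\lambda)+\frac{C\log L}{L^{1/2}}.\tag{3.5}$$

(b) *The process $F$ is locally absolutely continuous, and $EF(\lambda)^4+E(\lambda F'(\lambda))^4\le C$ for $\lambda\ge mL$. Moreover,*

$$\sup\{|F(\lambda)|:mL\le\lambda\le2^dL^{12d}\}=O_p((\log L)^{1/4}).\tag{3.6}$$

PROOF. (a) We have

$$2^{-d/2}Y_K=\lambda^{-1/2}(R_K-2^{-d}\lambda)\le\lambda^{-1/2}N(\lambda).$$

Since $N$ vanishes near $0$ and $N(\lambda)/\lambda\to1$ almost surely, the first assertion follows.

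For the second, Chernoff's bound given the $s_i$ shows that

$$\theta_\lambda R_K\le\Psi_\lambda(\theta_\lambda)+L+13\log L$$

except with probability $e^{-L}L^{-13}$. At most $\nu$ values of $K$ have $\lambda_K\ge1$, and $\nu\le2e^LL^{12}$ because $M>K_1$. So the inequality holds for all of them with probability at least $1-2/L$. Inserting (3.3) and $\theta_\lambda\lambda^{1/2}=(L/m)^{1/2}$ gives (3.5).

(b) $F(\lambda)$ is the compensated Poisson integral of

$$f_\lambda(s)=\lambda^{-1/2}\phi(\theta_\lambda,p(\lambda,s))/\theta_\lambda .$$

This function is locally Lipschitz in $\lambda$ and vanishes off a cube of volume $\lambda$. For $0<\theta\le1/m$ the functions $\phi/\theta$, $\partial_p(\phi/\theta)$ and $\theta\partial_\theta(\phi/\theta)$ are bounded, and also $|\lambda\partial_\lambda p|\le1$. Thus $|f_\lambda|+|\lambda\partial_\lambda f_\lambda|\le C\lambda^{-1/2}$ for $\lambda\ge mL$.

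A compensated Poisson integral of $f$ has fourth moment $\int f^4+3(\int f^2)^2$, which gives the moment bounds. On the interval in (3.6),

$$\sup F^4\le F(mL)^4+4\int|F|^3\,|\lambda F'|\,\frac{d\lambda}\lambda ,$$

and the right side has expectation $O(\log L)$. □

PROOF OF THEOREM 3.1. Since $2/L=o((\log T)^{-1/2})$, Proposition 2.1 shows that Theorem A1 remains true with $Y_K$ in place of $G_K$. Taking $x_1=x_2$ there gives the first assertion for the maximum over $\mathcal K$. The two normalized maxima in Theorem A1 have independent continuous limits, and the second limit exceeds the first with probability $e^{-y}$. This gives the second assertion for the maximizer over $\mathcal K$.

In view of (2.3), it remains to exclude the sparse range when it is not empty. Apply Lemma 3.1 with $m=m_0$. If $d=1$, then $m_0=\frac1{12}$ and integration gives

$$\psi(\theta)=\tfrac\theta2\coth\tfrac\theta2-1\le\theta^2/12\qquad\text{for all }\theta.\tag{3.7}$$

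If instead $M^d\le n^2/(\log n)^2$, then $\lambda_K\ge cL^2$ for $K\le M$. Hence $\theta_\lambda\le CL^{-1/2}$ and $\psi(\theta_\lambda)\le m_0\theta_\lambda^2(1+CL^{-1/2})$.

In both cases (3.4) and Lemma 3.1 give

$$\sup_{K_1<K\le M}Y_K\le(2(1-\rho)L)^{1/2}+O_p((\log L)^{1/4}).$$

But $u(x)-(2(1-\rho)L)^{1/2}\sim(\rho\log L)^{1/2}$ for every $x$. So with probability tending to one the maximum is attained in $\mathcal K$. □

APPLICATIONS. (i) Under the conditions of the theorem, rejecting when $S_n>u(-\log|\log(1-\alpha)|)$ gives a test of asymptotic level $\alpha$. As the normalization involves iterated logarithms, simulated critical values are preferable in practice.

Suppose instead that $d=1$ and the selected statistic is referred to the chi-square table with $\hat K-1$ degrees of freedom. Since $\hat K\ge L^{12}$ with probability tending to one, Cramér's moderate deviation theorem shows that the nominal $p$-value is

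$$\exp[-(1+o_p(1))S_n^2/2]=\min(M,n^2)^{-1/3+o_p(1)}.$$

On the logarithmic scale, trying all numbers of cells up to $M\le n^2$ is thus worth $M^{1/3}$ independent tests. Trying every number of cells is worth $n^{2/3}$.

(ii) The term of order $L^{1/2}$ is caused entirely by fixing the grid. Let $\bar Y_K$ be the average of $Y_K$ over all translations of the grid modulo $1$. For $d=1$ this is the statistic (4.22) of [2], apart from normalization and end effects. If $v_{ij}$ is the vector of circular coordinate distances between $X_i$ and $X_j$, then

$$\bar Y_K=(2n(n-1))^{-1/2}\sum_{i\ne j}K^{d/2}(p_K(v_{ij})-K^{-d}),$$

which makes sense for real $K\ge2$.

For $K\le e^L$, inequality (2.2) applies to this kernel and to its derivative in $\log K$, with $\sigma\le C$ and $\sup|g|\le Cn$. The supremum of $|\bar Y_K|$ over a unit interval of $\log K$ therefore has $L^k$ norm at most $Ck^2$. There are at most $L$ such intervals, and taking $k=\log L$ gives

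$$\sup_{2\le K\le e^L}|\bar Y_K|=O_p((\log L)^2).$$

For one prescribed $K$ the moving window lowers the critical value by a constant factor. When $K$ is selected from this range, it lowers the critical value by a factor tending to infinity.

## 4. The normal law

Inequality (3.7) says that $\psi(\theta)/\theta^2$ is largest at the origin. For $d\ge2$ this is false. Lemma B2 shows that

$$m_*=\sup_{\theta>0}\psi(\theta)/\theta^2$$

then exceeds $m_0$ and is attained at a unique point $\theta_*>0$. Put

$$c_d=\Big(\frac{2^{d+3}m_*}d\Big)^{1/2},\qquad\sigma_d^2=\frac{2^d}{\theta_*^2}\,E\log^2(1-U+Ue^{\theta_*}).\tag{4.1}$$

**THEOREM 4.1.** *Let $d\ge2$ and $M^d(\log n)/n^2\to\infty$, where $M=\infty$ is allowed. Then $S_n-c_d(\log n)^{1/2}$ is asymptotically normal with mean $0$ and variance $\sigma_d^2$. Moreover $\hat K^d(\log n)/n^2\to d\,2^{d-2}\psi(\theta_*)$ in probability.*

REMARK 1. Kabluchko and Wang [13] classify the maximal standardized increments of a random walk according to where $\psi(\theta)/\theta^2$ is largest, with $\psi$ the cumulant generating function of a step. The same criterion separates the dimensions here. Their limit remains double exponential when the maximizer is positive. In our problem the relevant generating function $\Psi_\lambda$ is itself random, and its fluctuations produce the normal law.

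REMARK 2. For $d\ge2$ our theorems leave out bounds $M^d$ between $n^2/(\log n)^2$ and constant multiples of $n^2/\log n$. We have not worked out the transition in that range.

PROOF. The assumption gives $M>K_1$ and $L=(2/d)\log n+O(\log\log n)$. Use Lemma 3.1 with $m=m_*$, and put $\lambda_*=L/(m_*\theta_*^2)$, so that $\theta_{\lambda_*}=\theta_*$. Since $m_*\theta_*=\psi(\theta_*)/\theta_*<1$, the ratio $\lambda_*/(m_*L)$ is a constant greater than $1$. We shall prove that

$$2^{-d/2}S_n=2(m_*L)^{1/2}+F(\lambda_*)+o_p(1).\tag{4.2}$$

The variable $\Psi_{\lambda_*}(\theta_*)$ is compound Poisson with rate $\lambda_*\to\infty$ and jumps distributed as $\phi(\theta_*,U)$. Hence $2^{d/2}F(\lambda_*)$ has the stated normal limit, and (4.2) gives the first assertion.

*Upper bound.* By (2.3), Proposition 2.1 and Theorem A1,

$$2^{-d/2}\max_{K\le K_1}Z_K=(2+o_p(1))(m_0L)^{1/2}.$$

As $m_0<m_*$, these $K$ fall short of (4.2) by a multiple of $L^{1/2}$. By Lemma 3.1(a), so do those with $\lambda_K<m_*L$.

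Fix a small $\delta>0$. If $|\log(\lambda/\lambda_*)|>\delta$, Lemma B2 shows that $\psi(\theta_\lambda)/(m_*\theta_\lambda^2)$ is bounded away from $1$. By (3.5) and (3.6), the corresponding $K$ also fall short by a multiple of $L^{1/2}$.

For the remaining $K$, (3.5) gives

$$2^{-d/2}Y_K\le2(m_*L)^{1/2}+F(\lambda_*)+\int_{\lambda_*e^{-\delta}}^{\lambda_*e^\delta}|F'|\,d\lambda+o(1).$$

The integral has expectation at most $C\delta$. As $\delta$ is arbitrary, the upper bound in (4.2) follows.

*Lower bound.* Let $K_*=\nu\lambda_*^{-1/d}$, and let $\mathcal J$ be the set of integers in $[(1-L^{-3})K_*,K_*]$. For large $n$ this set lies in the sparse range, and $|\mathcal J|\ge ce^LL^{-4}$.

Condition on the $s_i$, and retain the $N(\lambda_*)=O_p(L)$ points with $p_i:=p(\lambda_*,s_i)>0$. With probability tending to one all these $p_i$ lie in $[L^{-2},1-L^{-2}]$, because

$$\lambda_*P[U\notin[L^{-2},1-L^{-2}]]=O(L^{-1}(\log L)^{d-1}).$$

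For $K\in\mathcal J$ put

$$I_{iK}=\prod_\alpha1[\{Kx_{i\alpha}\}+K_*v_{i\alpha}<1],\qquad D_K=\sum_iI_{iK}\le R_K .$$

Every $D_K$ has conditional cumulant generating function $\Psi:=\Psi_{\lambda_*}$. Let $b=(\Psi(\theta_*)+L)/\theta_*$ and fix $\eta>0$. We first estimate the conditional probability $q$ that $D_K\ge b-2\eta L^{1/2}$.

After exponential tilting by $\theta_*$, $D_K$ is a sum of independent Bernoulli variables with mean $\Psi'(\theta_*)$ and variance $\Psi''(\theta_*)$. At $\theta_*$, each of $\Psi,\Psi',\Psi''$ is a compound Poisson sum with bounded jumps, and so is within $O_p(L^{1/2})$ of its expectation. Using $\psi'(\theta_*)=2m_*\theta_*$ and $L=\lambda_*m_*\theta_*^2$, we obtain

$$\Psi'(\theta_*)=b+O_p(L^{1/2}),\qquad\Psi''(\theta_*)/\lambda_*\to\psi''(\theta_*)>0\ \text{ in probability}.$$

By the Berry–Esseen theorem, the tilted probability $\pi_n$ of the interval $[b-2\eta L^{1/2},b-\eta L^{1/2}]$ satisfies $1/\pi_n=O_p(1)$. Undoing the tilt,

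$$q\ge\pi_n\exp[\Psi(\theta_*)-\theta_*(b-\eta L^{1/2})]=\pi_n\exp[-L+\theta_*\eta L^{1/2}].$$

Hence $|\mathcal J|q\to\infty$ in probability.

Next let $K\ne K'$ belong to $\mathcal J$. By Lemma B1, each of the four probabilities in the law of $(I_{iK},I_{iK'})$ differs by at most $CL^{-6}$ from its value under independence. That value is at least $L^{-4}$. The conditional law of $(D_K,D_{K'})$ is therefore bounded by the product of its marginals times

$$(1+CL^{-2})^{N(\lambda_*)}=1+o_p(1).$$

So the number of $K\in\mathcal J$ with $D_K\ge b-2\eta L^{1/2}$ has conditional mean $|\mathcal J|q$ and conditional variance at most $|\mathcal J|q+o_p(1)(|\mathcal J|q)^2$. By Chebyshev's inequality it is positive with probability tending to one.

Finally, $\lambda_K=\lambda_*(1+O(L^{-3}))$ on $\mathcal J$, and

$$\lambda_*^{-1/2}(b-2^{-d}\lambda_*)=2(m_*L)^{1/2}+F(\lambda_*).$$

As $\eta$ is arbitrary, (4.2) follows. The shortfalls found in the upper bound now show that $\lambda_{\hat K}/\lambda_*\to1$ in probability, which is the second assertion. □

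## Appendix A. On the extrema of the Gaussian model

Fix $y>0$. Let $\mathcal K_1$ consist of the $K\in\mathcal K$ with $L-\log K\le yT$, and let $\mathcal K_2$ be the rest of $\mathcal K$.

**THEOREM A1.** *For every $d$ and every $M\to\infty$, with $u$ as in (3.1),*

$$P\big[\max\nolimits_{\mathcal K_1}G_K\le u(x_1),\ \max\nolimits_{\mathcal K_2}G_K\le u(x_2)\big]\to\exp[-(1-e^{-y})e^{-x_1}-e^{-y}e^{-x_2}].$$

PROOF. By (2.6), $\zeta$ has second spectral moment $3d/4$ and an exponentially decreasing covariance. We use two standard facts about such a process ([15], Chapters 7–9). By Rice's formula, for $z>0$,

$$P[\max\nolimits_{[0,t]}\zeta>z]\le(1+Ct)e^{-z^2/2}.\tag{A.1}$$

For finitely many disjoint bounded intervals $J_j$, as $T\to\infty$,

$$P\big[\max\nolimits_{TJ_j}\zeta\le B(T)+z_j(2\log T)^{-1/2}\text{ for all }j\big]\to\exp\Big[-\sum_j|J_j|e^{-z_j}\Big].\tag{A.2}$$

We first replace $\xi$ by a trend. Since $\sum_{K\le e^L}K^{-1}L^{-2}\to0$, with probability tending to one

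$$\xi_K\le(2\log K+4\log L)^{1/2}\quad\text{for all }K\le e^L.\tag{A.3}$$

By (A.1), $\max_{[0,L]}\zeta=O_p((\log L)^{1/2})$. The values of $K$ with $\log K<L/2$ can therefore be discarded.

Let $L_1=\log\min(M,K_1)$, so that $0\le L-L_1\le12\log L$. Divide each of $[L/2,L-yT]$ and $[L-yT,L_1]$ into pieces with lengths between $1/L$ and $2/L$. There are at most $L^2$ pieces. A piece with left endpoint $\tau$ contains $\log K$ for $N\ge ce^\tau/L$ integers $K$. By (2.7), the correlations between the corresponding $\xi_K$ are at most $\varepsilon=CL^{-2}$.

By Slepian's inequality, the maximum of these $\xi_K$ is stochastically larger than

$$(1-\varepsilon)^{1/2}\max_{1\le j\le N}\gamma_j+\varepsilon^{1/2}\gamma_0,$$

where the $\gamma_j$ are independent standard normal variables. For $z=(2\tau-6\log L)^{1/2}$ we have $NP[\gamma_1>z]\ge cL^{3/2}$. Also $P[\varepsilon^{1/2}\gamma_0<-L^{-1/2}]\le e^{-cL}$. Combining these bounds with (A.3), the maximum of $\xi_K$ on each piece is $(2\tau)^{1/2}+O(L^{-1/2}\log L)$, simultaneously for all pieces, with probability tending to one.

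The paths of $\zeta$ are absolutely continuous, with a stationary Gaussian derivative. By Hölder's inequality, their oscillation on any piece is at most

$$(2/L)^{3/4}\Big(\int_0^L\zeta'(\tau)^4\,d\tau\Big)^{1/4}=O_p(L^{-1/2}).$$

Up to errors $o_p((\log T)^{-1/2})$, we may thus replace the two maxima in the theorem by those of

$$(2(1-\rho)L)^{1/2}+\rho^{1/2}[\zeta(L-t)-h(t)]$$

over $L-L_1\le t\le yT$ and $yT\le t\le L/2$ respectively, where

$$h(t)=(2(1-\rho)/\rho)^{1/2}\,(L^{1/2}-(L-t)^{1/2}).$$

The definition of $T$ gives $2\log T\sim\log L$ and $h(zT)\ge z(\log L)^{-1/2}$. For bounded $z$ it gives $h(zT)=(z+o(1))(\log L)^{-1/2}$ uniformly. By (A.1), the probability of exceeding $u(x_2)$ on $jT\le t\le(j+1)T$ is at most $Ce^{-j/2}$. So the range $t\ge kT$ contributes $O(e^{-k/2})$.

On $[0,kT]$, bound $h$ above and below by step functions of $t/T$, and apply (A.2) to the stationary process $\zeta(L-\cdot)$. The omitted initial interval has length $o(T)$ and does not affect the limit. Refining the steps and then letting $k\to\infty$ gives

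$$\exp\Big[-\int_0^ye^{-x_1-z}dz-\int_y^\infty e^{-x_2-z}dz\Big].\qquad\square$$

## Appendix B. Auxiliary results

The first lemma is the classical calculation by which greatest common divisors enter the theory of dilated periodic functions; compare Gál [8].

**LEMMA B1.** *Let $x$ be uniform on $[0,1)^d$, and let $Q,Q'$ be boxes of the form $\prod[0,a_\alpha)$ in this cube. For distinct positive integers $K,K'$, with fractional parts taken coordinatewise,*

$$\big|P[\{Kx\}\in Q,\ \{K'x\}\in Q']-|Q||Q'|\big|\le\frac{d\,\gcd(K,K')^2}{3KK'}\le\frac{d\,(K-K')^2}{3KK'}.$$

PROOF. Both terms on the left are products of $d$ factors in $[0,1]$, so it suffices to take $d=1$. The $j$th Fourier coefficient of the indicator of an interval has modulus at most $1/(\pi|j|)$. Put $g=\gcd(K,K')$. The nonzero frequencies common to the two dilated indicators are $jKK'/g$, $j\ne0$. By Parseval's formula the difference is at most

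$$2\sum_{j\ge1}\frac{g^2}{\pi^2j^2KK'}=\frac{g^2}{3KK'}.$$

Finally, $g$ divides $K-K'$. □

**LEMMA B2.** *Let $d\ge2$. The function $\psi(\theta)/\theta^2$ tends to $m_0$ at $0$ and to $0$ at infinity. Its supremum $m_*$ over $\theta>0$ exceeds $m_0$ and is attained at exactly one point.*

PROOF. The limits follow from (3.4) and $0\le\psi(\theta)\le\theta$. Next,

$$\psi'''(0)=EU(1-U)(1-2U)=2^{-d}-3^{1-d}+2\cdot4^{-d}.$$

This equals $\frac1{24}$ for $d=2$, and it is positive for $d\ge3$ because then $(3/2)^d>3$. So $m_*>m_0$ and the supremum is attained.

For uniqueness, write $\psi''(\theta)=E\ell(\theta-V)$, where $\ell(z)=e^z/(1+e^z)^2$ and $V=\log((1-U)/U)$. As $-\log U$ has a gamma distribution, the density of $V$ at $v$ is proportional to

$$z^{d-1}e^{-z}(1-e^{-z}),\qquad z=\log(1+e^v).$$

This is log-concave in $z$, and hence unimodal in $v$. The density $\ell$ is log-concave, and by Ibragimov's theorem [10] the convolution of a log-concave density with a unimodal one is unimodal. Thus $\psi''$ is unimodal. It is also real analytic and nonconstant, so it takes no value more than twice.

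If there were two maximizers, $m_*\theta^2-\psi(\theta)$ would have double zeros at both of them and at $0$. By Rolle's theorem, $\psi''$ would then take the value $2m_*$ at least four times, which is impossible. □
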